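# Almost Every Convex MDP Can Be Learned at Rate Õ(1/T)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex Markov decision process (MDP), an agent minimizes a convex function of its occupancy measure. For general objectives, the known algorithms have error of order $T^{-1/2}$ after $T$ steps. We give an algorithm that keeps this rate on every instance and has expected error $\tilde O(1/T)$ on almost every instance. The objective need only be convex and Lipschitz. One may fix the objective and take almost any transition kernel, or fix the MDP and take almost any linear perturbation and translation of the objective. For random perturbations of size $\sigma$ the error is $\tilde O(1/(\sigma T))$, which is optimal in $\sigma$ and $T$ up to logarithms when $\sigma\ge T^{-1/2}$.

## 1 Introduction

A standard reinforcement learning (RL) problem is a linear program over the polytope $\mathcal K$ of occupancy measures. Apprenticeship learning, constrained control and multi-objective RL replace its linear objective by a convex one:

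$$\text{RL: }\ \max_{d\in\mathcal K} r\cdot d,\qquad\qquad \text{Convex MDP: }\ f^{\rm OPT}=\min_{d\in\mathcal K}f(d).$$

Zahavy et al. [1], building on [2], solve the second problem through a game between a policy player and a cost player. Their main theorem bounds the error by the sum of the players' average regrets. With unknown dynamics this gives $\tilde O(T^{-1/2})$ after $T$ steps. Other work on general objectives has the same exponent [3–6], which is optimal in the worst case. We show that the worst case is rare:

> *Almost every convex MDP can be learned at rate $\tilde O(1/T)$.*

**Firstly**, we give a meta-algorithm whose cost player compensates for the gap between planned and realized visits. Its error is at most of order $T^{-1/2}$, and also of order $\kappa_T/T$, where $\kappa_T$ measures the stability of the game's equilibrium (Theorem 1). It needs no oracle for occupancy measures and does not know $\kappa_T$.

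**Secondly**, we show that convexity alone gives the fast rate almost everywhere. Theorem 2 fixes any discounted or communicating MDP and perturbs the objective. Theorem 3 leaves the objective untouched and holds for almost every kernel.

**Finally**, we prove matching lower bounds (Theorem 4) and extend the rate to convex constraints. Table 1 compares the results.

| Work | Objectives | Instances | Rate, up to logarithms |
|---|---|---|---|
| Zahavy et al. [1] | convex, bounded gradients | all | $T^{-1/2}$ |
| [3–6] | various general convex classes | all | $T^{-1/2}$ |
| [7, 8] | linear, or with linear constraints | instance-dependent | $T^{-1}$ |
| [9, 10] | specific regularized objectives | all | $T^{-1}$ |
| **This paper** | **any Lipschitz convex function** | **almost all** | $T^{-1}$ |

*Table 1: Error rates with unknown dynamics. The interaction models and error criteria vary between works.*

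## 2 Reinforcement Learning Preliminaries

There are $S$ states and $M$ state-action pairs $x=(s,a)$, and the available actions may depend on the state. Let $\Delta\subset\mathbb R^M$ be the simplex. The agent follows one trajectory of known length $T\ge3$ under an unknown kernel $P$, with rows $P_x$. The occupancy polytope is

$$\mathcal K=\mathcal K(P)=\Big\{d\in\Delta:\ \sum_a d(s,a)=\sum_x d(x)P_x(s)\ \ \forall s\Big\}.$$

We treat both criteria of [1].

- In the **average** case, the MDP is communicating and $H$ denotes its unknown diameter.
- In the **discounted** case, the state is redrawn from a known $d_0$ with probability $1-\gamma$ after each step, and $H=1/(1-\gamma)$. We include this restart in $P$. Then $P_x\ge(1-\gamma)d_0$, and $\mathcal K$ is the discounted occupancy polytope.

The objective $f:\mathbb R^M\to\mathbb R$ is known, convex and 1-Lipschitz in $\ell_1$. This is the bounded-gradient normalization of [1]. Such a function on $\Delta$ extends to $\mathbb R^M$ as $z\mapsto\min_{d\in\Delta}f(d)+\|z-d\|_1$. We call $f$ *$L$-smooth* if $\|\nabla f(z)-\nabla f(z')\|_\infty\le L\|z-z'\|_1$.

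We use two measures of performance. The first is $f(\hat d)$, where $\hat d$ is the vector of visit frequencies of the whole trajectory, as in [3]. The second is $f(\bar d)$, where $\bar d\in\mathcal K$ is the time average of the true occupancy measures of the policies played, as in [1]. Our fast rates hold for $\mathbb Ef(\hat d)$, and also for $f(\bar d)$ when $f$ is smooth. Theorem 4 shows that the restriction on $\bar d$ cannot be dropped.

Throughout, $\delta\in(0,1/T]$ and $\iota=\log(10MT^2/\delta)$.

## 3 A Self-Correcting Meta-Algorithm for Convex MDPs

Minimizers of non-smooth objectives often lie on a kink. Missing the kink by $T^{-1/2}$ then costs $T^{-1/2}$, and sampling noise alone produces such a miss. Algorithm 1 records each deviation from its plan and cancels it evenly over the remaining time.

> **Algorithm 1.** Set $e_1=0$ and $\tau_1=T$. For $k=1,2,\dots$:
>
> 1. The policy player supplies a compact convex set $\hat{\mathcal K}_k\subseteq\Delta$ of plausible occupancies.
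> 2. The cost player computes a plan $\tilde d_k\in\arg\min_{d\in\hat{\mathcal K}_k}f(d+e_k)$. It also computes a cost $\lambda_k\in\partial f(\tilde d_k+e_k)$ such that $\tilde d_k$ minimizes $\lambda_k\cdot d$ over $\hat{\mathcal K}_k$.
> 3. The policy player runs a possibly mixed policy for $n_k$ steps. Let $d_k\in\mathcal K$ be its true occupancy and $X_k$ the vector of visit counts.
> 4. Set $\tau_{k+1}=\tau_k-n_k$, and stop if this is zero. Otherwise set $e_{k+1}=e_k+(X_k-n_k\tilde d_k)/\tau_{k+1}$.

Thus $\hat d=\sum_kX_k/T$ and $\bar d=\sum_kn_kd_k/T$.

Fix an equilibrium $(d^*,\lambda^*)$ of the true game. This means that $\lambda^*\in\partial f(d^*)$ and that $d^*$ minimizes $\lambda^*\cdot d$ over $\mathcal K$. For $d\in\mathcal K$ and $h\in\mathbb R^M$, define

$$\mathcal E(d,h)=f(d+h)-f^{\rm OPT}-\lambda^*\cdot h=B(d+h)+\lambda^*\cdot(d-d^*),\tag{1}$$

where $B(z)=f(z)-f^{\rm OPT}-\lambda^*\cdot(z-d^*)$. Both terms on the right are nonnegative, and $\mathcal E$ is jointly convex.

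**Definition 1 (Stability number).** $\kappa_T$ is the least $\kappa\ge2$ with the following property. For all $r\ge T^{-1/2}$ and all $h$ with $\sum_xh(x)=0$ and $\|h\|_1\le r$,

$$\min_{d\in\mathcal K}\mathcal E(d,h)\le\kappa r^2,\tag{2}$$

$$r\,\big\|\sqrt d-\sqrt{d^*}\big\|_\infty\le\mathcal E(d,h)+\kappa r^2\quad\text{for all }d\in\mathcal K.\tag{3}$$

Square roots are taken coordinatewise. Every instance has $\kappa_T\le2\sqrt T$.

**Definition 2 (Accurate policy player).** Let $Z,K\ge1$ and $\beta_k=Z/\sqrt{n_k}$. A policy player is *$(Z,K)$-accurate* if $\|\mathbb E(\hat d-\bar d)\|_1\le Z^2K/T$ and the following hold with probability at least $1-\delta$.

- (P1) There are at most $K$ rounds. The last has at most $Z^2$ steps, and all others have $n_k\le\tau_k/2$.
- (P2) In each round, $\|X_k/n_k-d_k\|_1\le\beta_k$ and $\|d_k-\tilde d_k\|_1\le\beta_k$.
- (P3) In each round, $\lambda_k\cdot(d_k-d)\le\beta_k\|\sqrt{d_k}-\sqrt d\|_\infty+\beta_k^2$ for all $d\in\mathcal K$.

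Condition (P3) is a regret bound that improves as the comparator approaches the policy played.

**Theorem 1.** *Run Algorithm 1 with a $(Z,K)$-accurate policy player, and let $\Gamma=24Z^2K\log T$.*

*(a) With probability at least $1-\delta$, both $f(\hat d)$ and $f(\bar d)$ are at most $f^{\rm OPT}+3\sqrt{\Gamma/T}$.*

*(b) $\mathbb Ef(\hat d)-f^{\rm OPT}\le7\kappa_T\Gamma/T$.*

*(c) If $f$ is $L$-smooth, then with probability at least $1-\delta$, $f(\bar d)-f^{\rm OPT}\le(12\kappa_T+L)\Gamma/T$.*

The proof is in Appendix A. To measure how large $\kappa_T$ typically is, fix any $\frac12$-Lipschitz convex $f_0$ and any $\sigma\in(0,\frac12]$. Add a small random reward and a small random translation:

$$f_\theta(d)=f_0(d+b)-c\cdot d,\qquad\theta=(c,b)\ \text{uniform on }[-\sigma,\sigma]^{2M}.\tag{4}$$

**Lemma 1.** *For every MDP and every $f_0$, the stability number of $f_\theta$ satisfies $\mathbb E_\theta\,\kappa_T=O(M^3\log^2T/\sigma)$, with an absolute constant. For almost every $\theta$, $\kappa_T=O(\log^4T)$.*

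The proof, in Appendix B, uses the fact that the equilibrium is a bounded monotone function of $\theta$.

## 4 Policy and Cost Players

### 4.1 Cost Player

The cost player solves one convex program per round. The cost $\lambda_k$ exists by the first-order optimality condition of that program. This player uses only $f$, the set $\hat{\mathcal K}_k$ and the observed counts.

### 4.2 Policy Players

Both policy players are variants of UCRL2 [7]. At the start of a round, let $N(x)$ be the number of earlier visits to $x$, or 1 if there were none. Let $\mathcal P_x$ be the set of distributions within $\ell_1$ distance

$$\rho(x)=2\sqrt{S\iota/N(x)}$$

of the empirical row, restricted further as stated below. Let $\hat{\mathcal K}_k$ be the union of $\mathcal K(P')$ over $P'\in\prod_x\mathcal P_x$. It is a polytope, because its constraints are linear in the variables $d(x)P'_x(s)$. Let $\tilde P$ be a kernel in this product with $\tilde d_k\in\mathcal K(\tilde P)$.

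#### 4.2.1 Discounted MDPs

Restrict $\mathcal P_x$ to distributions $p\ge(1-\gamma)d_0$. If this leaves it empty, use all such distributions.

Play $\pi(a\mid s)\propto\tilde d_k(s,a)$. At states of zero planned mass, play a greedy action of the optimistic Bellman equation for $\lambda_k$, which is Eq. (10) below. End the round once some pair $x$ has been played $N(x)$ times in it, or after $\max\{1,\lfloor\tau_k/2\rfloor\}$ steps.

**Lemma 2.** *This player is $(Z,K)$-accurate with $Z=32H^{3/2}M\sqrt S\,\iota$ and $K=O(M\log T)$. Hence $\Gamma=O(H^3SM^3\iota^4)$.*

#### 4.2.2 Communicating MDPs

Let $n_0=\lceil\iota^2\rceil$. The first round has $n_0$ steps, and the last begins once $\tau_k\le n_0$. In these two rounds, take $\hat{\mathcal K}_k=\Delta$ and act uniformly at random.

In the other rounds, restrict $\mathcal P_x$ to the transitions observed so far. Call a set of pairs $Y$ a *class* if it is a recurrent class of a deterministic policy. Write $\tilde d_k=\sum_Yw_Y\tilde v_Y$ as a mixture of at most $M$ stationary distributions of classes of $\tilde P$. Set

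$$\ell=\min\Big\{\tau_k/4,\ \min_xN(x)/\tilde d_k(x)\Big\}.$$

For each $Y$ in turn, act uniformly until a state of $Y$ is reached, then follow $Y$ for $\lceil w_Y\ell\rceil$ steps. If an instruction cannot be carried out, act arbitrarily from then on.

**Lemma 3.** *There is a constant $C_P$, depending only on $P$, such that this player is $(C_P\iota,C_P\iota)$-accurate whenever $\iota\ge C_P$ and $T\ge2n_0$.*

Theorem 1 therefore holds with $\Gamma=O_P(\iota^4)$ for all $T$. In the excluded cases its bounds are trivial, because errors are at most 2.

### 4.3 Rates for Almost Every Instance

Take $\delta=1/T$. Theorem 1 and Lemmas 1–3 immediately give the following.

**Theorem 2 (Every MDP, almost every perturbation).** *Fix any discounted or communicating MDP and any $f_0$ as in (4). Algorithm 1, run on $f_\theta$ without knowledge of $\sigma$, satisfies*

$$\mathbb E_\theta\big[\mathbb Ef_\theta(\hat d)-f_\theta^{\rm OPT}\big]=O\Big(\min\Big\{\sqrt{\frac\Gamma T},\ \frac{M^3\,\Gamma\log^2T}{\sigma T}\Big\}\Big).$$

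*For almost every $\theta$, the expected error is $O(\log^8T/T)$ as $T\to\infty$. If $f_0$ is $L$-smooth, both statements also hold for $\bar d$, with an additional term $L\Gamma/T$.*

One can instead keep the objective exactly as given. This uses a short *pruning phase*:

1. Act uniformly for $\lceil\log^2T\rceil$ steps and form the empirical kernel $\hat P$.
2. Keep a pair if some minimizer of $f$ over $\mathcal K(\hat P)$ gives it mass at least $(\log T)^{-1/8}$.
3. For the remaining time, run Algorithm 1 on the kept pairs, with the player of Section 4.2.2.

**Theorem 3 (Every objective, almost every MDP).** *Fix any 1-Lipschitz convex $f$. For Lebesgue-almost every kernel $P$, this procedure satisfies*

$$\mathbb Ef(\hat d)-f^{\rm OPT}=O(\log^4T/T),$$

*with a constant depending on $f$ and $P$. If $f$ is smooth, the same bound holds for $f(\bar d)-f^{\rm OPT}$ with probability $1-O(1/T)$.*

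The proof is in Appendix D. The theorem covers both criteria, because discounted kernels with $\gamma>0$ form a set of full dimension.

**Theorem 4 (Lower bounds).** *Let $\sigma\le1/200$ and $R=\min\{T^{-1/2},(\sigma T)^{-1}\}$. The following hold in two-state discounted MDPs, for every agent, with errors averaged over $\theta$ and the trajectory.*

*(i) For some $f_0$ and a known kernel, $\hat d$ has error $\Omega(R)$. At $\theta=0$ its expected error is $\Omega(T^{-1/2})$.*

*(ii) For some linear $f_0$, on one of two kernels, any mixed policy the agent outputs has error $\Omega(R)$.*

*(iii) For some non-smooth $f_0$, on one of two kernels, any mixed policy the agent outputs has error $\Omega(T^{-1/2})$.*

The proof is in Appendix E. Parts (i) and (ii) show that Theorem 2 is tight in $\sigma$ and $T$ up to logarithms. Part (i) also shows that the exceptional null sets are real. Part (iii) explains why non-smooth objectives are evaluated on the visits actually made.

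## 5 Convex Constraints

Consider minimizing $f$ over $\mathcal K$ subject to $g(d)\le0$, where $g$ is a maximum of 1-Lipschitz convex functions. In this section $f^{\rm OPT}$ is the constrained optimum. Under Slater's condition there is $\mu\ge0$ with $f+\mu g_+\ge f^{\rm OPT}$ on $\mathcal K$.

Given any $\nu\ge\mu+1$, run the algorithm on $f+\nu g_+$, rescaled to meet the Lipschitz bound. The minimum of $f+\nu g_+$ over $\mathcal K$ is $f^{\rm OPT}$. Let $\varepsilon_T$ bound the expected error for this objective.

By Definition 2, $\mathbb E\hat d$ is within $O(\Gamma/T)$ of $\mathcal K$. Jensen's inequality gives $\mathbb E(f+\mu g_+)(\hat d)\ge f^{\rm OPT}-O(\nu\Gamma/T)$. Comparing with the upper bound for $f+\nu g_+$ yields

$$\mathbb Ef(\hat d)\le f^{\rm OPT}+\varepsilon_T,\qquad\mathbb E\,g(\hat d)_+\le\varepsilon_T+O(\nu\Gamma/T).$$

By Theorems 2 and 3, the error and the realized violation are thus both $\tilde O(1/T)$ in expectation on almost every such instance.

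## 6 Examples

### 6.1 Apprenticeship Learning

Let $f(d)=\|\Phi d-\phi_E\|$ for any norm, feature matrix $\Phi$ and target $\phi_E$. After rescaling, Theorem 3 gives error $\tilde O(1/T)$ for almost every kernel. Theorem 2 gives it in any fixed MDP once the target is perturbed and a small random reward is added. An exactly attainable target can be exceptional, as the example for Theorem 4(i) shows.

### 6.2 Multi-Objective RL

The same conclusions hold for max-min fairness, $f(d)=-\min_ir_i\cdot d$, and for any Lipschitz concave welfare function of several returns. Such objectives are typically flat in most directions and may be non-smooth. Fast-rate arguments based on strong convexity do not apply to them.

## 7 Discussion

The closest general results are the $T^{-1/2}$ guarantees of Zahavy et al. [1] and Cheung [3], and their episodic counterparts [4–6].

Faster rates were known under additional structure. UCRL2 has gap-dependent logarithmic regret for linear objectives [7]. Instance-dependent fast rates hold for bandits with knapsacks [11] and for linearly constrained MDPs [8]. Curvature gives fast rates in bandit optimization [12], entropy-regularized MDPs [9] and regularized imitation [10]. To our knowledge, no earlier result gives a $1/T$ rate for arbitrary Lipschitz convex objectives on almost every instance.

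Several ingredients come from earlier work. Optimistic planning with a convex objective appears in [13], and the polytope of plausible occupancies in [14]. Spreading deviations over the remaining horizon is Jasin's self-adjusting control from revenue management [15]. Averaging over perturbations follows smoothed analysis [16], and Lai's Bayes risk bound for bandits [17] is an early result of this kind. Generic regularity under tilts and translations is studied in [18]. Lemma 4 is a finite-scale, weighted form of the bounded variation of monotone maps [19].

The results have limitations. The polynomial factors are large, and Theorem 1(a) does not improve the best worst-case constants. In the communicating case the constant depends on more than the diameter. The horizon must be known. The policy player also receives a plan along with the reward, so it is not an arbitrary black-box RL algorithm.

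## References

1. T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
2. J. Abernethy, J.-K. Wang. On Frank-Wolfe and equilibrium computation. NeurIPS, 2017.
3. W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.
4. S. Miryoosefi, C. Jin. A simple reward-free approach to constrained reinforcement learning. ICML, 2022.
5. B. Marin Moreno, K. Eldowa, P. Gaillard, M. Brégère, N. Oudjane. Online episodic convex reinforcement learning. arXiv:2505.07303.
6. M. Q. Lin, A. Magd, S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678.
7. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
8. J. Jiang, Y. Ye. Achieving Õ(1/ε) sample complexity for constrained Markov decision process. NeurIPS, 2024.
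9. D. Tiapkin et al. Fast rates for maximum entropy exploration. ICML, 2023.
10. H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698.
11. X. Li, C. Sun, Y. Ye. The symmetry between arms and knapsacks. ICML, 2021.
12. Q. Berthet, V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. NeurIPS, 2017.
13. S. Agrawal, N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
14. A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
15. S. Jasin. Reoptimization and self-adjusting price control for network revenue management. Operations Research, 2014.
16. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. JACM, 2004.
17. T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics, 1987.
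18. D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optimization, 2016.
19. G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z., 1999.
20. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. J. Functional Analysis, 1976.
21. R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
22. T. Weissman et al. Inequalities for the L1 deviation of the empirical distribution. HP Labs report, 2003.
23. M. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A Proof of Theorem 1

Work on the event of Definition 2, and let $m\le K$ be the last round. Put

$$z_k=\tilde d_k+e_k,\qquad h_k=z_k-d_k,\qquad\xi_k=X_k-n_k\tilde d_k,\qquad r_k=2\beta_k+\|e_k\|_1.$$

Let $\bar z$ and $\bar h$ be the averages with weights $n_k/T$. The entries of $h_k$ sum to zero and $r_k\ge T^{-1/2}$. By (P2), $\|h_k\|_1\le r_k$ and $\|\xi_k\|_1\le2Z\sqrt{n_k}\le n_kr_k$.

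**The corrections.** We have $e_k=\sum_{i<k}\xi_i/\tau_{i+1}$ and $\sum_{k>i}n_k=\tau_{i+1}$. Hence $\sum_kn_ke_k=\sum_{i<m}\xi_i$, and

$$\hat d=\bar z+\xi_m/T.\tag{5}$$

By Cauchy–Schwarz and $\tau_{i+1}\ge\tau_i/2$,

$$\sum_kn_k\|e_k\|_1^2\le K\sum_{i<m}\frac{\|\xi_i\|_1^2}{\tau_{i+1}}\le8Z^2K\sum_{i<m}\frac{n_i}{\tau_i}\le8Z^2K\log T.$$

Since $n_k\beta_k^2=Z^2$, it follows that

$$\sum_kn_kr_k^2\le\Gamma,\qquad\sum_kn_kr_k\le\sqrt{\Gamma T}.\tag{6}$$

**Part (a).** Convexity and (P3) give

$$f(z_k)-f^{\rm OPT}\le\lambda_k\cdot h_k+\lambda_k\cdot(d_k-d^*)\le r_k+\min\{2,\beta_k+\beta_k^2\}\le2r_k.$$

So $f(\bar z)\le f^{\rm OPT}+2\sqrt{\Gamma/T}$. By (5) and (6), both $\hat d$ and $\bar d$ are within $\sqrt{\Gamma/T}$ of $\bar z$.

**Part (b).** Let $d'$ minimize $\mathcal E(\cdot,h_k)$ over $\mathcal K$. Write $\mathcal E_k=\mathcal E(d_k,h_k)$ and $\mathcal E'=\mathcal E(d',h_k)$. Using $\lambda_k\in\partial f(d_k+h_k)$, then (P3), then (3) for both $d_k$ and $d'$,

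$$\mathcal E_k-\mathcal E'\le\lambda_k\cdot(d_k-d')\le\frac{r_k}2\big\|\sqrt{d_k}-\sqrt{d'}\big\|_\infty+\frac{r_k^2}4\le\frac{\mathcal E_k+\mathcal E'}2+\kappa_Tr_k^2+\frac{r_k^2}4.$$

By (2), $\mathcal E'\le\kappa_Tr_k^2$. Therefore

$$\mathcal E_k\le6\kappa_Tr_k^2,\qquad\text{and by convexity}\qquad\mathcal E(\bar d,\bar h)\le6\kappa_T\Gamma/T.\tag{7}$$

Now write

$$f(\hat d)-f^{\rm OPT}=\mathcal E(\bar d,\hat d-\bar d)+\lambda^*\cdot(\hat d-\bar d).$$

We have $\|\xi_m\|_1\le2n_m\le2Z^2$. By (5) and (7), the first term is at most $(6\kappa_T\Gamma+4Z^2)/T$ on our event. It is at most 4 on the complement, which has probability at most $1/T$. The second term has expectation at most $Z^2K/T$. Adding these bounds proves (b).

**Part (c).** The function $B$ is nonnegative and $L$-smooth, so $\|\nabla B\|_\infty^2\le2LB$. Thus

$$B(\bar d)\le B(\bar z)+\sqrt{2LB(\bar z)}\,\|\bar h\|_1+\tfrac L2\|\bar h\|_1^2\le2B(\bar z)+L\|\bar h\|_1^2.$$

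By (1), $f(\bar d)-f^{\rm OPT}\le2\mathcal E(\bar d,\bar h)+L\|\bar h\|_1^2$. Apply (6) and (7). ∎

## B Stability of Equilibria

### B.1 Monotone maps

Let $v(c,b)$ be finite, concave in $c$ and convex in $b$ on a product of open convex sets. At each $\theta=(c,b)$ choose $G(\theta)=(p,q)$, where $-p$ is a supergradient in $c$ and $q$ is a subgradient in $b$. Then

$$v(c,b')-v(c',b)\ge G(\theta)\cdot(\theta'-\theta).$$

Exchanging the two points and adding shows that $G$ is *monotone*: $(G(\theta')-G(\theta))\cdot(\theta'-\theta)\ge0$.

Let $\|\cdot\|$ be a weighted $\ell_1$ norm with dual $\|\cdot\|_*$, and let

$$\omega(\theta,r)=\sup_{\|y\|\le r}\|G(\theta+y)-G(\theta)\|_*.$$

Move from $\theta$ to $\theta+y$, first in $c$ and then in $b$. Each increment of $v$ lies between the linear estimates at its two endpoints. Hence

$$|v(\theta+y)-v(\theta)+p\cdot y_c-q\cdot y_b|\le r\,\omega(\theta,r)\qquad\text{for }\|y\|\le r.\tag{8}$$

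Mignot's theorem [20, 19] states that a maximal monotone map on $\mathbb R^n$ is single-valued and differentiable at almost every interior point of its domain. Apply it to a maximal extension of $G$. By (8), at almost every $\theta$ the function $v$ is differentiable and differs from its tangent by $O(\|y\|^2)$. We call such points *regular*.

**Lemma 4.** *Let $G:\mathbb R^n\to\mathbb R^n$ be monotone, with $G_i$ confined to an interval of length $R_i>0$. Let $\|y\|=\sum_i\sqrt{R_i}\,|y_i|$, and let $\theta$ be uniform on an axis-parallel cube of side $2\sigma$. Then $\mathbb E\,\omega(\theta,r)\le12n^2r/\sigma$ for every $r>0$.*

*Proof.* Write $\mathbf 1_i$ for the $i$th coordinate vector. We first show that

$$\mathbb E|G_j(\theta+t\mathbf 1_i)-G_j(\theta)|\le|t|\sqrt{R_iR_j}/\sigma.\tag{9}$$

Mollification preserves the hypotheses and converges locally in $L^1$, so we may assume that $G$ is smooth. Let $J_{ji}=\partial_iG_j$. The symmetric part of $J$ is positive semidefinite. In particular $J_{ii}\ge0$, and integrating along coordinate $i$ gives $\mathbb EJ_{ii}\le R_i/(2\sigma)$.

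For $i\ne j$, let $D=J_{ii}J_{jj}-J_{ij}J_{ji}$. Positive semidefiniteness gives

$$\tfrac12|J_{ij}+J_{ji}|\le\sqrt{J_{ii}J_{jj}},\qquad\tfrac14(J_{ij}-J_{ji})^2\le D.$$

Fix the other coordinates. The planar map $(G_i,G_j)$ is monotone, so it becomes injective when $\epsilon$ times the identity is added. By the change of variables formula and $\epsilon\to0$, the integral of $D$ over a square is at most $R_iR_j$. So $\mathbb ED\le R_iR_j/(4\sigma^2)$.

Cauchy–Schwarz now gives $\mathbb E|J_{ji}|\le\sqrt{R_iR_j}/\sigma$. This holds for every translate of the cube, and (9) follows by integrating in $t$.

Next, let $u(y)=G(\theta+y)-G(\theta)$ and $\|y\|\le r$. Among the $2n$ points $\pm2r\mathbf 1_i/\sqrt{R_i}$, choose $y'$ with $u(y)\cdot y'=2r\|u(y)\|_*$. Monotonicity gives

$$r\|u(y)\|_*\le u(y)\cdot(y'-y)\le u(y')\cdot(y'-y)\le3r\|u(y')\|_*.$$

By (9), each of the $2n$ points has $\mathbb E\|u(y')\|_*\le2nr/\sigma$. Summing over them proves the lemma. ∎

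### B.2 Proof of Lemma 1

Fix a pair $x$ and a power of two $w\in[1/T,1]$ such that $\mathcal K^{x,w}=\{d\in\mathcal K:d(x)\le w\}$ is nonempty. Condition on all entries of $c$ except $c(x)$, and let

$$v(c(x),b)=\min_{d\in\mathcal K^{x,w}}f_0(d+b)-c\cdot d.$$

An equilibrium $(d,\lambda)$ of this restricted problem supplies $G=(d(x),\lambda+c)$, where $\lambda+c\in\partial f_0(d+b)$. Lemma 4 applies with $n=M+1$ and $R=(w,1,\dots,1)$. Write $\omega_{x,w}(r)$ for the oscillation of this $G$ at $\theta$.

Almost surely all these functions $v$ are differentiable at $\theta$. If $d^*(x)\le w$, then $(d^*,\lambda^*)$ is also an equilibrium of the restricted problem, so it gives the gradient of $v$. Inequality (8) then reads

$$\Big|\min_{d\in\mathcal K^{x,w}}\big[\mathcal E(d,h)-t\,(d(x)-d^*(x))\big]\Big|\le3r\,\omega_{x,w}(3r)$$

whenever $\|h\|_1\le r$ and $|t|\le2r/\sqrt w$. Taking $w=1$ and $t=0$ bounds the left side of (2).

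For (3), fix $d$ and $x$, and let $a=\max\{d(x),d^*(x)\}$. If $a\le r^2$, then $r|\sqrt{d(x)}-\sqrt{d^*(x)}|\le r^2$. Otherwise take $w\in[a,2a]$ and $t=\pm2r/\sqrt w$, with the sign of $d(x)-d^*(x)$. Then

$$r\big|\sqrt{d(x)}-\sqrt{d^*(x)}\big|\le t\,(d(x)-d^*(x))\le\mathcal E(d,h)+3r\,\omega_{x,w}(3r).$$

For $r\ge1$, both (2) and (3) hold with $\kappa=2$. Rounding smaller $r$ up to a power of two gives

$$\kappa_T\le2+6\sum_{x,w,r}\omega_{x,w}(3r)/r,$$

where $r$ ranges over powers of two in $[T^{-1/2},1]$. There are $O(M\log^2T)$ terms, each with mean at most $36(M+1)^2/\sigma$. This proves the first claim.

Consequently $\sum_j\kappa_{2^j}/j^4$ has finite mean and is almost surely finite. Since $\kappa_T$ is nondecreasing in $T$, the second claim follows. ∎

## C Analysis of the Policy Players

### C.1 Common steps

**Confidence sets.** An empirical distribution of $n$ samples on $S$ points has $\ell_1$ error at least $\epsilon$ with probability at most $2^Se^{-n\epsilon^2/2}$ [22]. So, except with probability $MTe^{-\iota}$, every row $P_x$ is always within $\rho(x)$ of its estimate.

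**Optimism.** Suppose $P_x\in\mathcal P_x$ for all $x$. The optimistic Bellman equation

$$g+V(s)=\min_a\Big[\lambda_k(s,a)+\min_{p\in\mathcal P_{s,a}}p\cdot V\Big]\tag{10}$$

has a solution with $\operatorname{span}(V)\le2H$. In the discounted case this holds because its operator contracts spans by $\gamma$. In the average case it holds because the extended MDP is communicating with diameter at most $H$ [7, 23]. Call a pair *greedy* if it attains the minimum.

For a plausible kernel $P'$ and $d\in\mathcal K(P')$,

$$\lambda_k\cdot d-g=\sum_{x=(s,a)}d(x)\,\big[\lambda_k(x)+P'_x\cdot V-V(s)-g\big].$$

Every bracket is nonnegative, and the sum vanishes for a greedy policy and kernel. Since $\tilde d_k$ minimizes $\lambda_k\cdot d$, it is supported on greedy pairs.

Let $y(x)\ge0$ be the bracket for $P'=P$. On greedy pairs, $y(x)\le2H\rho(x)$. Put $W_k=\sum_x\rho(x)\sqrt{d_k(x)}$. If $d_k$ is supported on greedy pairs, then for every $d\in\mathcal K$,

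$$\lambda_k\cdot(d_k-d)=y\cdot(d_k-d)\le4HW_k\big\|\sqrt{d_k}-\sqrt d\big\|_\infty.\tag{11}$$

Here we used $a-a'\le2\sqrt a\,|\sqrt a-\sqrt{a'}|$.

**Visit counts.** Consider a finite chain $Q$ on pairs with unique stationary law $d$. Let the vector-valued $\Psi$ solve the Poisson equation $\Psi(x)-Q\Psi(x)=\mathbf 1_x-d$, with $\|\Psi(x)\|_1\le\psi$. The counts $X$ over $n$ steps satisfy

$$X-nd=\sum_{t<n}\big[\Psi(x_{t+1})-Q\Psi(x_t)\big]+\Psi(x_1)-Q\Psi(x_n).\tag{12}$$

This is a martingale plus a remainder of norm at most $2\psi$. Apply Azuma's inequality, with a union bound over the $2^M$ sign vectors, the starting times and the lengths. Except with probability $T^2e^{-\iota}$, every such stretch satisfies

$$\|X-nd\|_1\le6\psi\sqrt{nM\iota}.\tag{13}$$

### C.2 Proof of Lemma 2

Every round but the last visits a new pair, doubles a count, or halves the remaining time up to rounding. So (P1) always holds with $K=O(M\log T)$.

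Under any policy and any plausible kernel, the chain contracts zero-sum vectors by $\gamma$ in $\ell_1$. Hence we can take $\psi=2H$. Then (12) gives $\|\mathbb E(\hat d-\bar d)\|_1\le4HK/T$, and (13) gives the first half of (P2).

Write $P_\pi$ for the chain on pairs. We have $d_k-\tilde d_k=d_k(P_\pi-\tilde P_\pi)+(d_k-\tilde d_k)\tilde P_\pi$. So

$$\|d_k-\tilde d_k\|_1\le2H\sum_xd_k(x)\rho(x)\le2HW_k.$$

The policy plays only greedy pairs, so (11) applies. It remains to show $4HW_k\le\beta_k$.

Fix a pair $x$ and run a policy with occupancy $d$ for $n$ steps. By Chernoff's bound, with probability at least $1-e^{-\iota}$ the run contains at least $j=\max\{0,\lceil n/(2H)-\iota-1\rceil\}$ complete cycles between restarts.

The numbers of visits to $x$ in these cycles are independent and nonnegative, with mean $Hd(x)$. Their second moment is at most $2H^2d(x)$, because the expected remaining length of a cycle is $H$. The lower-tail inequality for nonnegative variables shows that, with probability at least $1-e^{-\iota}$, the first $j$ cycles contain at least

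$$jHd(x)-2H\sqrt{jd(x)\iota}\ \ge\ jHd(x)/2-2H\iota$$

visits. Together these bounds give $nd(x)\le4X(x)+12H\iota$.

Take a union bound over pairs, starting times and lengths. Since $X_k(x)\le N(x)$, we get $n_kd_k(x)\le16H\iota N(x)$. Hence $\sqrt{n_k}\,W_k\le8M\sqrt{SH}\,\iota$, as required. The total failure probability is at most $4MT^2e^{-\iota}\le\delta$. ∎

### C.3 Proof of Lemma 3

Here $C$ denotes constants depending only on $P$, and $\iota$ is large in terms of $P$.

The uniform policy induces an irreducible chain. Except with probability $(T+1)e^{-\iota}$, the first round therefore visits every pair at least $n_0/C$ times, and every walk to a class takes at most $C\iota$ steps. Together with the events of C.1, this fails with probability at most $\delta$. Work on the remaining event.

After the first round, $\rho(x)\le C/\sqrt\iota$. So every possible transition has been observed, $P_x\in\mathcal P_x$, and all plausible kernels have the same support and the same classes as $P$.

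The decomposition of $\tilde d_k$ exists. Its support is closed under transitions and so contains a class $Y$. Subtract the largest possible multiple of $\tilde v_Y$ and repeat. Each step removes a pair from the support.

For $Z\ge2\sqrt{n_0}$, the first and last rounds have $\beta_k\ge2$, so (P2) and (P3) hold trivially there. In any other round, $d_k=\sum_Yw_Yv_Y$, where $v_Y$ is the true stationary law on $Y$.

The stationary law of an irreducible chain is positive and locally Lipschitz in its kernel. Thus $v_Y\ge1/C$ on $Y$ and $\|v_Y-\tilde v_Y\|_1\le C\max_{x\in Y}\rho(x)$. It follows that

$$\tilde d_k/2\le d_k\le2\tilde d_k,\qquad\|d_k-\tilde d_k\|_1\le CW_k.$$

Since $\ell\ge n_0/C$, we have $\ell\le n_k\le\ell+C\iota\le2\ell\le\tau_k/2$. Hence $n_kd_k(x)\le4N(x)$ and $\sqrt{n_k}\,W_k\le C\sqrt\iota$. Now (11), and (13) applied on each class, give (P2) and (P3) with $Z=C\iota$.

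To count the rounds, suppose $\ell=N(x)/\tilde d_k(x)$. By (13) and $v_Y\ge1/C$,

$$X_k(x)\ge\tfrac34\ell d_k(x)-C\iota\ge\tfrac38N(x)-C\iota\ge N(x)/4.$$

So each of these rounds increases a count by a quarter or uses a quarter of the remaining time. This gives $K\le C\iota$.

Finally, sum the martingales in (12) over all stretches played on classes of $P$. This sum has mean zero and norm at most $CT$. On our event it differs from $T(\hat d-\bar d)$ by at most $C\iota^2$. Thus $T\|\mathbb E(\hat d-\bar d)\|_1\le C\iota^2+CT\delta\le Z^2K$. ∎

## D Proof of Theorem 3

Let $\Lambda$ be the $(S-1)\times M$ matrix with rows given by

$$\Lambda_sz=\sum_xz(x)P_x(s)-\sum_az(s,a),\qquad s<S.$$

Then $\mathcal K=\{z\in\Delta:\Lambda z=0\}$. The entries of $\Lambda$ are the free parameters of $P$, up to translation. Let $U=\arg\min_\Delta f$, and write $|\cdot|$ for the Euclidean norm. Constants may now depend on $f$ and $P$.

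**Lemma 5.** *For almost every $\Lambda$ with $0\in\Lambda\Delta$, one of the following holds.*

*(A) The origin is an interior point of $\Lambda U$.*

*(B) There are a vector $V$ and an optimum $d^*$ such that $F(z)=f(z)-f^{\rm OPT}-V\cdot\Lambda z$ is nonnegative on $\Delta$, and*

$$\min\{F(z):z\in\Delta,\ \Lambda z=y\}\le C|y|^2\quad\text{for all small }y,\tag{14}$$

$$|z-d^*|^2\le C\big(F(z)+|\Lambda z|^2\big)\quad\text{for all }z\in\Delta.\tag{15}$$

*Proof.* The exceptional sets of matrices below are Borel, so Fubini's theorem applies to them.

*Step 1: translations.* Adding constants to the rows of $\Lambda$ translates $\Lambda U$, $\Lambda\Delta$ and the convex function $v(y)=\min\{f(z):z\in\Delta,\ \Lambda z=y\}$. Boundaries of convex sets are null. So for almost every $\Lambda$, the origin is on neither boundary and is a regular point of $v$.

With $V=\nabla v(0)$, this gives $F\ge0$ and (14). If $V=0$, then $0\in\Lambda U$ and (A) holds. Suppose therefore that $V_j\ne0$ for some $j$.

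*Step 2: exchanging the objective with constraint $j$.* Define

$$w(c,y)=\min\{c\cdot z:\ z\in\Delta,\ f(z)\le y_j,\ \Lambda_sz=y_s\text{ for }s\ne j\}.$$

This function is concave in $c$ and convex in $y$. Let $c^0=-\operatorname{sign}(V_j)\Lambda_j$ and $y^0=f^{\rm OPT}\mathbf 1_j$. The point $y^0$ is interior to the domain, because $v$ is continuous near 0 and falls below $f^{\rm OPT}$ along the $j$th axis.

Let $y(z)$ be $\Lambda z$ with its $j$th entry replaced by $f(z)$. For $z\in\Delta$,

$$c^0\cdot z=\frac{F(z)}{|V_j|}+\varphi(y(z)),\qquad\varphi(y)=\frac{f^{\rm OPT}-y_j+\sum_{s\ne j}V_sy_s}{|V_j|}.\tag{16}$$

Hence $w(c^0,y)\ge\varphi(y)$. Also $w(c,y^0)\le c\cdot d^*$ for any optimum $d^*$. Both inequalities are tight at $(c^0,y^0)$, where $w=0$.

Suppose $(c^0,y^0)$ is regular. The tangent of $w$ there must then be $c\cdot d^*+\varphi(y)$. For $z\in\Delta$ near $d^*$, put $c=c^0-\alpha(z-d^*)$. Combining $c\cdot z\ge w(c,y(z))$ with (16) gives

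$$F(z)/|V_j|\ge(\alpha-C\alpha^2)|z-d^*|^2-C|y(z)-y^0|^2.$$

Take $\alpha=1/(2C)$. Since $|y(z)-y^0|\le F(z)+C|\Lambda z|$ and $F$ is bounded, this proves (15) near $d^*$. The right side of (15) is convex and vanishes at $d^*$. So the inequality extends along segments to all of $\Delta$, with a larger constant.

*Step 3: regularity is generic.* Fix $j$, the sign of $V_j$, and reference rows $\Lambda^0_s$ for $s\ne j$. Let $w_0$ be the function $w$ built from these rows. Consider the matrices with

$$\Lambda_s=\Lambda_s^0-y_s\mathbf 1\quad(s\ne j),\qquad c^0=c-t\mathbf 1,$$

indexed by $(c,t,y_{-j})$, and put $y_j=f^{\rm OPT}$. Regularity of $w$ at $(c^0,y^0)$ is then regularity of $w_0$ at $(c,y)$. The identity $w(c^0,y^0)=0$ becomes $t=w_0(c,y)$.

The exceptional parameters therefore lie in the image of a null set under the map $(c,y)\mapsto(c,w_0(c,y),y_{-j})$. A finite concave-convex function is locally Lipschitz on the interior of its domain [21, Theorem 35.1]. The two spaces have equal dimension, so the image is null. Integrating over the reference rows completes the proof. ∎

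For almost every $P$, all transition probabilities are positive and Lemma 5 holds for every subset of the pairs. Fix such a $P$.

**Pruning.** For large $T$, with probability at least $1-1/T$, the rows of $\hat P$ have error $\eta=O((\log T)^{-1/2})$. As $P$ is positive, $\mathcal K(\hat P)$ and $\mathcal K$ are within Hausdorff distance $O(\eta)$.

In case (B), every empirical minimizer $z$ has $F(z)+|\Lambda z|=O(\eta)$. By (15) it is within $O((\log T)^{-1/4})$ of $d^*$. So the kept pairs are exactly the support of $d^*$.

In case (A), there is a point $d^*$ in the relative interior of $U$ with $\Lambda d^*=0$, and $\Lambda$ is onto on the direction space of $U$. Hence $\mathcal K(\hat P)$ contains a point of $U$ within $O(\eta)$ of $d^*$, and all empirical minimizers lie in $U$. Since $d^*$ has maximal support in $U$, the kept pairs are again its support.

The pruning phase and its failure event cost $O(\log^2T/T)$. We may therefore pass to the kept pairs, where some optimum has full support, and apply Lemma 5 there. In either case $d^*$ is now positive. Set $V=0$ in case (A).

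Since $d^*$ is positive, it minimizes $F$ on the whole hyperplane $\sum_xz(x)=1$. So some $\lambda^*\in\partial f(d^*)$ equals $\Lambda^\top V$ plus a constant vector. This gives an equilibrium with $\mathcal E(d,h)=F(d+h)$ for zero-sum $h$.

**Case (B).** For small zero-sum $h$, (14) gives $z$ with $\Lambda z=\Lambda h$ and $F(z)\le C|h|^2$. By (15), $|z-d^*|\le C|h|$, so $z-h\in\mathcal K$. This proves (2) for small $h$. For other $h$, use $\mathcal E(d^*,h)\le2\|h\|_1$.

By convexity, (15) extends to bounded subsets of the hyperplane. Since $d^*>0$, for $\|h\|_1\le r\le1$ we get

$$r\big\|\sqrt d-\sqrt{d^*}\big\|_\infty\le Cr\sqrt{\mathcal E(d,h)+r^2}\le\mathcal E(d,h)+C'r^2.$$

So $\kappa_T$ is bounded in $T$. Theorem 1 and Lemma 3 give the result.

**Case (A).** For small zero-sum $e$ there is $z\in U$ near $d^*$ with $\Lambda z=\Lambda e$. Then $z-e\in\mathcal K$. With the Lipschitz bound for larger $e$, this gives

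$$\min_{d\in\mathcal K}f(d+e)\le f^{\rm OPT}+C\|e\|_1^2$$

for all zero-sum $e$. On the event of Appendix C.3, $\mathcal K\subseteq\hat{\mathcal K}_k$. Hence $\mathcal E_k=f(z_k)-f^{\rm OPT}\le Cr_k^2$. This is (7) with a constant in place of $\kappa_T$, and the rest of Appendix A applies unchanged. ∎

## E Proof of Theorem 4

The states are 0 and 1, $d_0$ is uniform, and $\gamma=1/2$. Any kernel with entries in $[\frac14,\frac34]$ is then admissible. Write $d[1]$ for the mass of state 1.

**(i)** There is one action, states are independent and uniform, and $f_0(d)=\frac12|d[1]-\frac12|$. The variable $\xi=\hat d[1]-\frac12$ is symmetric. So the expected error given $\theta$ is

$$\tfrac12\mathbb E\big(|\xi+b[1]|-|b[1]|\big)=\tfrac12\mathbb E\big(|\xi|-|b[1]|\big)_+.$$

By the Paley–Zygmund inequality, $|\xi|\ge1/(4\sqrt T)$ with probability at least $3/16$. The error is therefore $\Omega(T^{-1/2})$ whenever $|b[1]|\le1/(8\sqrt T)$. This event has probability $\min\{1,1/(8\sigma\sqrt T)\}$.

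For the other two parts, let $\epsilon=1/(20\sqrt T)$. We use two kernels, indexed by $\nu=\pm1$, whose entries differ by at most $2\epsilon$. The two trajectory laws have KL divergence at most $22T\epsilon^2$, and so total variation distance at most $1/4$. Thus, if the two errors of every possible output sum to at least $\alpha$, the two expected errors sum to at least $3\alpha/4$.

**(ii)** Let $f_0(d)=\frac12d[1]$. State 1 has one action, with a uniform successor. At state 0, action $a=\pm1$ leads to state 1 with probability $\frac12+a\nu\epsilon$. The bias of the policy $a=-\nu$ satisfies

$$(1-\epsilon)\big(V(1)-V(0)\big)\ge\tfrac12-2\sigma\ge\tfrac14.$$

With probability $\Omega(\min\{1,\epsilon/\sigma\})$ we have $|c(0,1)-c(0,-1)|\le\epsilon/4$. Action $\nu$ then has suboptimality gap at least $\epsilon/4$. Every policy gives state 0 mass at least $1/4$. So the two errors of any mixed policy sum to at least $\epsilon/16$.

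**(iii)** Take $f_0$ as in (i). From either state, action $a\in\{0,1\}$ leads to state 1 with probability $\frac38+\frac a4+\nu\epsilon$. For $d\in\mathcal K$, let $t=|d[1]+b[1]-\frac12|$ be its distance from the kink.

The two constant policies lie on opposite sides of the kink, at distance at least $1/12$. Mixing $d$ with one of them, with weight at most $12t$, reaches the kink. This changes the linear term by at most $24\sigma t\le t/4$. Hence $d$ has error at least $t/4$.

A stationary policy that moves from state $s$ to state 1 with probability $p_s$ has $d[1]=p_0/(1+p_0-p_1)$. Changing $\nu$ from $-1$ to $1$ raises this by at least $\epsilon$, and the same holds for mixtures. So for every $\theta$, the two errors of any mixed policy sum to at least $\epsilon/4$. ∎
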